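# Sharp accuracy limits of deterministic variable metric methods for functions near to quadratic

Claude

*Autonomous unpublished manuscript*

**Abstract:**

Conjugate directions recover the inverse Hessian matrix of a strictly convex quadratic function of $N$ variables from $N+1$ gradients. We determine how far this extends to functions whose Hessian stays between $(1-\varepsilon)G$ and $(1+\varepsilon)G$, where $G$ is unknown, $\varepsilon\le1/2$ and no bound on third derivatives is assumed. For deterministic methods with $k>N$ evaluations of the function and gradient, the smallest worst-case relative spectral error of an approximation to $G^{-1}$ is, up to absolute constants,

$$\min\Big\{1,\ \varepsilon\sqrt{1+N/\log(2k/N)}\Big\}.$$

Thus, for small $\varepsilon$, an error of order $\varepsilon$ costs exponentially many evaluations. The lower bound holds even if all observed data fit a quadratic function exactly. We also prove that a deterministic method can halve the error in the function value with $N+O(1)$ evaluations, uniformly in $G$, if and only if $\varepsilon=O(N^{-1/2})$.

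**Keywords:**
Unconstrained minimization, variable metric methods, conjugate directions, quasi-Newton conditions, quadratic termination, lower bounds

## 1 Introduction

In this report we study how accurate the matrices of variable metric (VM) methods for the problem

$$\min f(x):\ x\in\mathcal R^N$$

can be. These methods approximate the inverse Hessian by a symmetric matrix $H$. They build it from differences $s_i$ of points and the corresponding differences $y_i$ of gradients, using the quasi-Newton (QN) conditions $Hy_i=s_i$. We write $b_i=s_i^Ty_i$.

Vlček and Lukšan [22], extending [21], correct the difference vectors of the BNS method [5] by vectors from previous iterations. For a quadratic function with Hessian $G$ and linearly independent steps, their correction minimizes $\|G^{1/2}HG^{1/2}-I\|_F$ among the corrections considered. Moreover, the $m$ stored vectors are conjugate and all their QN conditions hold (Theorems 3.1 and 3.2 in [22]). With $m=N$, this gives $H=G^{-1}$ after $N$ steps. On the basis of their Theorem 2.1, they expect good behaviour also for functions near to quadratic. They measure this nearness by the numbers

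$$(s_i^Ty_j-s_j^Ty_i)^2/(b_ib_j)\tag{1.1}$$

and by their analogues for the corrected vectors.

We ask how near to quadratic a function must be for such conclusions to hold approximately, for this or any other method. Let $0<\varepsilon\le1/2$ and let $G$ be symmetric positive definite. We denote by $\mathcal F_\varepsilon(G)$ the set of $C^2$ functions satisfying

$$(1-\varepsilon)G\preceq\nabla^2f(x)\preceq(1+\varepsilon)G,\qquad x\in\mathcal R^N.\tag{1.2}$$

This is an affine invariant form of Assumption 5.1 in [22]. As there, third derivatives are not restricted.

A *method with $k$ evaluations* chooses points $x_0,\dots,x_{k-1}$ deterministically, each from the function values and gradients at the preceding points. It then returns a symmetric matrix $H$ or, in Section 5, a point $x_k$. It knows $N$, $k$ and $\varepsilon$, but not $G$. Its memory and arithmetic are unlimited. We define

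$$E(k)=\inf_{\rm methods}\ \sup_{G,\ f\in\mathcal F_\varepsilon(G)}\|G^{1/2}HG^{1/2}-I\|,$$

and define $E_F(k)$ in the same way with the Frobenius norm used in [22]. For $k>N$ and $L=\log(2k/N)$, we prove

$$c\min\{1,\ \varepsilon\sqrt{1+N/L}\}\le E(k)\le C\min\{1,\ \varepsilon\sqrt{1+N/L}\},\tag{1.3}$$

$$c\min\{\sqrt N,\ \varepsilon\sqrt N+\varepsilon^2N/L\}\le E_F(k)\le C\min\{\sqrt N,\ \varepsilon\sqrt N+\varepsilon^2N\},\tag{1.4}$$

where $c,C$ are positive absolute constants.

The inverse Hessian at any single point has spectral error at most $2\varepsilon$. By (1.3), an error $K\varepsilon<c$ nevertheless requires $k\ge\frac N2\exp(c^2N/K^2)$. By (1.4), if $k=O(N)$ and $\varepsilon\ge N^{-1/4}$, no method improves on the matrix $H=0$ by more than a constant factor in the worst-case Frobenius error. All numbers (1.1) vanish in the examples giving these bounds. The results contradict no theorem of [22], but they limit every extension of its quadratic theory to the class (1.2).

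The solvability of several QN conditions was characterized in [17], and robust updates for inconsistent conditions are given in [18]. Termination on quadratics without exact line searches is studied in [2]. VM matrices need not converge to the true inverse Hessian [8], although the SR1 matrices do so for convergent iterates, a Lipschitz continuous Hessian and uniformly independent steps [7]. The lower bounds for Hessian recovery known to us, such as Theorem 6 in [16], use a direction orthogonal to all steps, and therefore say nothing for $k>N$.

The closest results in spirit concern convex bodies: deterministic volume computation is hard [3], and approximation of a ball by polytopes is governed by $\log(k/N)$, see [4], [6], [9]. In our problem, $k$ points impose about $k^2$ conditions, one for each pair. Those estimates then give only $\log k$ in place of $L$. Lemma 3.1 removes this loss, which is needed both for (1.3) and for the exact threshold in Section 5.

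Section 2 constructs functions which imitate a quadratic and applies them to the method of [22]. The lower bounds are proved in Section 3 and the upper bounds in Section 4. Section 5 treats quadratic termination. Throughout, $|\cdot|$ is the Euclidean norm, $|x|_G^2=x^TGx$, $\|\cdot\|$ is the spectral norm and logarithms are natural. Two functions *agree on* a set if their values and gradients coincide there.

## 2 Functions which imitate a quadratic

### 2.1 Interpolation and hidden directions

We use Corollary 1 in [20]. It states that finitely many triples $(x_i,g_i,f_i)$ are points, gradients and values of a convex function with $\Lambda$-Lipschitz gradient if and only if

$$f_i\ge f_j+g_j^T(x_i-x_j)+|g_i-g_j|^2/(2\Lambda)\quad\text{for all }i,j.\tag{2.1}$$

**Lemma 2.1.** *Let $X\subset\mathcal R^N$ be finite, $\eta>0$, and let $Q$ be a quadratic polynomial whose Hessian $A$ satisfies $|A(x-x')|<\eta|x-x'|$ for all distinct $x,x'\in X$. Then some $h\in C^\infty$ agrees with $Q$ on $X$ and satisfies $\|\nabla^2h\|\le\eta$ everywhere.*

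**Proof.** Choose $\theta\in(0,\eta)$ such that $|As|\le\theta|s|$ for all differences $s$ of points of $X$. For the data of $Q+\frac\theta2|x|^2$ and $\Lambda=2\theta$, condition (2.1) reads

$$2\theta\,s^T(A+\theta I)s\ge|(A+\theta I)s|^2,$$

which is equivalent to $|As|\le\theta|s|$. Mollify the resulting convex interpolant and subtract $\frac\theta2|x|^2$. We obtain a $C^\infty$ function whose Hessian has norm at most $\theta$. Its values and gradients on $X$ tend to those of $Q$ as the radius of mollification tends to zero.

Fix smooth cut-off functions with disjoint compact supports, each equal to one near one point of $X$. Adding their products with suitable affine functions restores the exact data. The Hessian of this addition tends to zero uniformly, so its norm is eventually less than $\eta-\theta$. □

We call a unit vector $u$ *$\delta$-hidden from* $X$ if

$$|u^T(x-x')|\le\delta|x-x'|,\qquad x,x'\in X.$$

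The curvature along such a vector can be changed considerably without changing the data.

**Lemma 2.2.** *Let $q$ be a quadratic function with Hessian $I$, and let $u$ be $\delta$-hidden from a finite set $X$, $0<\delta\le1/2$. Suppose that $\lambda>0$ and*

$$\lambda+1/\lambda-2\le\varepsilon^2/(2\delta^2),\qquad G_\lambda=I+(\lambda-1)uu^T.\tag{2.2}$$

*Then some $f\in\mathcal F_\varepsilon(G_\lambda)\cap C^\infty$ agrees with $q$ on $X$.*

**Proof.** Write $G=G_\lambda$. For a nonzero difference $s$ of points of $X$, we have $|s|_G^2\ge(1-\delta^2)|s|^2\ge\frac34|s|^2$. Hence

$$|G^{-1/2}(I-G)s|^2=\frac{(\lambda-1)^2}{\lambda}(u^Ts)^2\le\frac{\varepsilon^2}2|s|^2<\varepsilon^2|s|_G^2.$$

Apply Lemma 2.1 in the variables $G^{1/2}x$, with $Q=q-\frac12|x|_G^2$ and $\eta=\varepsilon$. Then set $f=\frac12|x|_G^2+h$. □

### 2.2 An example for the corrected BNS method

The effect already appears inside the subspace on which the QN conditions hold.

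**Theorem 2.1.** *Let $4\le m\le n<N$. There are $G$ and $f\in\mathcal F_\varepsilon(G)$ for which $n$ iterations of Algorithm 4.2 in [22], with memory $m$, exact line searches and $x_0=0$, have the following properties:*

*(a) all numbers (1.1) vanish and the final matrix $H$ satisfies all $m$ stored QN conditions,*

*(b) $HGv=\lambda v$ for some $v\ne0$ in the span of the stored steps, where $\lambda\ge1+\varepsilon\sqrt{m/2}$.*

**Proof.** (i) Let $\xi_l$ be the coordinates of $x$, $\xi_{N+1}=0$, and let $A$ be the Hessian of

$$q(x)=-\xi_1+\tfrac12\sum\nolimits_{l=1}^N(\xi_l-\xi_{l+1})^2.$$

At the points $x_i=(i,i-1,\dots,1,0,\dots,0)^T$, the gradients are $g_i=-e_{i+1}$. Thus $s_i=e_1+\dots+e_{i+1}$ and $y_i=e_{i+1}-e_{i+2}$. We have $b_i=1$ and $s_i^Ty_j=0$ for $i\ne j$, so all correction coefficients vanish.

With $S,Y$ formed by the stored vectors, the BNS matrix in iteration $i\ge1$ is

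$$H_i=SS^T+\zeta(I-SY^T)(I-YS^T),\qquad\zeta>0.$$

It satisfies $H_iY=S$ and $-H_ig_i=\zeta s_i$. Since $-g_0=s_0$ and $g_{i+1}^Ts_i=0$, the algorithm generates these points for every strictly convex function which agrees with $q$ on $X=\{x_0,\dots,x_n\}$. This gives (a).

(ii) Put $v=m^{-1/2}\sum_{i=n-m}^{n-1}(-1)^is_i$. The vectors $A^{1/2}s_i$ are orthonormal, and a sum of consecutive alternating signs is $0$ or $\pm1$. Thus $A^{1/2}v$ is $m^{-1/2}$-hidden from $A^{1/2}X$. Use Lemma 2.2 in the variables $A^{1/2}x$, with $\lambda>1$ and $(\lambda-1)^2=\lambda\varepsilon^2m/2$. Then $Gv=\lambda Av$ and $HAv=v$, which gives (b). □

## 3 Lower bounds for arbitrary methods

### 3.1 Existence of hidden directions

The next proof combines the entropy and pigeonhole method of discrepancy theory [19] with hierarchies of nets, see e.g. [11]. The separate treatment of vertices of high and low degree comes from [1].

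**Lemma 3.1.** *There is an absolute constant $C_0\ge2$ with the following property. Let $X\subset\mathcal R^N$ have at most $k$ points, $k\ge N$. Then every subspace of dimension $n\ge N/2$ contains a unit vector which is $\delta$-hidden from $X$, where*

$$\delta^2=C_0\log(2k/N)/N.\tag{3.1}$$

**Proof.** Orthogonal projection does not increase distances. We may therefore project $X$ onto the subspace and identify the subspace with $\mathcal R^n$. We may also assume that $X$ has at least two points.

(i) *Reduction to graphs.* For integers $l$, put $r_l=6\cdot2^l$. Set $X_l=X$ whenever $r_l$ is less than the least distance between distinct points of $X$. For larger $l$, let $X_l$ be a maximal subset of $X_{l-1}$ with mutual distances greater than $2^l$. Every point of $X_{l-1}$ then has a parent in $X_l$, possibly itself, at distance at most $2^l$.

Let $\Gamma_l$ be the graph on $X_l$ joining distinct points at distance at most $r_l$. Denote by $n_l$ the number of its non-isolated vertices. Two points of $X_{l+4}$ are more than $2r_l$ apart, so they are not adjacent in $\Gamma_l$ and have no common neighbour. Choosing a neighbour therefore maps the non-isolated points of $X_{l+4}$ injectively into $X_l\setminus X_{l+4}$. Each point belongs to at most four of these difference sets, whence

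$$\sum\nolimits_ln_l\le2\sum\nolimits_l\#(X_l\setminus X_{l+4})\le8k.\tag{3.2}$$

Suppose that a vector $v$ satisfies

$$|v^T(a-a')|\le Mr_l\quad\text{on every edge }aa'\text{ of every }\Gamma_l.\tag{3.3}$$

For distinct $x,x'\in X$, choose $l$ with $2^l<|x-x'|\le2^{l+1}$, and follow parents to points $a,a'\in X_l$. A move from $X_{i-1}$ to $X_i$ is either trivial or an edge of $\Gamma_{i-1}$. Therefore $|x-a|\le2^{l+1}$ and $|v^T(x-a)|\le M\sum_{i<l}r_i=Mr_l$, and similarly for $x',a'$. It follows that $|a-a'|\le r_l$ and

$$|v^T(x-x')|\le3Mr_l\le18M|x-x'|.\tag{3.4}$$

It remains to find a long vector satisfying (3.3).

(ii) *Entropy estimates.* Let Ent denote the Shannon entropy. For an integer random variable $K$ and $0<p<1$, comparison with the distribution $\frac{1-p}{1+p}p^{|j|}$ gives

$$\mathrm{Ent}(K)\le\log\frac{1+p}{1-p}+\mathbb E|K|\log\frac1p.\tag{3.5}$$

Taking $p=1/2$, we see that $\mathbb E|K|\le2$ implies $\mathrm{Ent}(K)\le\log12<5/2$.

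Now let $z$ be a standard Gaussian vector in $\mathcal R^n$, and put

$$\varrho=k/n,\qquad D=40\varrho,\qquad t=\sqrt{32\log(45\varrho)}>10,\qquad p=e^{-t^2/8}=(45\varrho)^{-4}.$$

If $|w|\le1$ and $K$ is the integer nearest to $z^Tw/t$, then $\mathbb P(|K|\ge j)\le e^{-(2j-1)^2t^2/8}\le p^j$ for $j\ge1$. Using (3.5) and $2+\log(1/p)\le2/\sqrt p$, we obtain

$$\mathrm{Ent}(K)\le\frac p{1-p}\Big(2+\log\frac1p\Big)\le3\sqrt p=\frac3{(45\varrho)^2}.\tag{3.6}$$

(iii) *A record of small entropy.* Fix $l$ and write $r=r_l$. Call a vertex of $\Gamma_l$ heavy if its degree is at least $D$. Choose a maximal set of heavy vertices with disjoint closed neighbourhoods, and call them centres. There are at most $n_l/D$ centres. By maximality, every heavy vertex $a$ has a centre $\gamma(a)$ with $|a-\gamma(a)|\le2r$.

Join centres at distance at most $5r$. In each component of this new graph choose a rooted spanning tree, and denote the root belonging to a centre $\gamma$ by $o(\gamma)$. We record the following integers:

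1. the integer nearest to $z^T(a-a')/(tr)$, for each edge $aa'$ of $\Gamma_l$ with an end which is not heavy,
2. the integer nearest to $z^T(a-\gamma(a))/(2tr)$, for each heavy vertex $a$,
3. $K_\gamma=\lfloor z^T(\gamma-o(\gamma))/(5r)\rfloor$, for each centre $\gamma$.

There are at most $(D+1)n_l$ integers of the first two kinds, and each satisfies (3.6). The integers of the third kind vanish at the roots, so they are determined by their differences along tree edges. Each such difference has mean absolute value at most $2$.

Let $\Phi(z)$ be the whole record, over all $l$. Subadditivity of entropy and (3.2) give

$$\mathrm{Ent}(\Phi)\le8k\Big(\frac{3(D+1)}{(45\varrho)^2}+\frac5{2D}\Big)\le n\Big(\frac{984}{2025}+\frac12\Big)<n.$$

Suppose that $\Phi(z)=\Phi(z')$ and put $v=z-z'$. On an edge of the first kind, $|v^T(a-a')|\le tr$. If both ends are heavy, then $|\gamma(a)-\gamma(a')|\le5r$, so the two centres have the same root. Passing through the centres and this root, we get

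$$|v^T(a-a')|\le2tr+5r+5r+2tr\le5tr.$$

Thus (3.3) holds with $M=5t$.

(iv) *A collision.* Let $z,z'$ be independent standard Gaussian vectors, and let $\pi_i$ be the probabilities of the values of $\Phi$. By the Jensen inequality,

$$\mathbb P(\Phi(z)=\Phi(z'))=\sum\nolimits_i\pi_i^2\ge e^{-\mathrm{Ent}(\Phi)}>e^{-n}.$$

On the other hand, $|z-z'|^2/2$ has the $\chi_n^2$ distribution. The Chernoff bound $\mathbb P(\chi^2_n\le\beta n)\le(e\beta)^{n/2}$, $0<\beta<1$, gives

$$\mathbb P(|z-z'|^2\le n/11)\le(e/22)^{n/2}<e^{-n}.$$

Hence some $v$ with $|v|^2>n/11$ satisfies (3.3) with $M=5t$. By (3.4), $v/|v|$ is $90t\sqrt{11/n}$-hidden. Since $n\ge N/2$ and $\log(45\varrho)\le\log(90k/N)\le7\log(2k/N)$, we obtain (3.1). □

### 3.2 The error of the VM matrix

For positive definite $H$ and $G$, let $\mathrm{cond}(HG)$ be the ratio of the extreme eigenvalues of $HG$.

**Theorem 3.1.** *There is an absolute constant $c>0$ with the following property. Consider any method with $k>N$ evaluations and any strictly convex quadratic function $q$, and put $L=\log(2k/N)$. For each assertion below, there are $G$ and $f\in\mathcal F_\varepsilon(G)\cap C^\infty$ such that $f$ agrees with $q$ on all evaluated points and the returned matrix satisfies*

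*(a) $\|G^{1/2}HG^{1/2}-I\|\ge c\min\{1,\ \varepsilon\sqrt{1+N/L}\}$,*

*(b) $\|G^{1/2}HG^{1/2}-I\|_F\ge c\min\{\sqrt N,\ \varepsilon\sqrt N+\varepsilon^2N/L\}$,*

*(c) $\mathrm{cond}(HG)\ge c\,\varepsilon^2N/L$, provided that the method returns positive definite matrices.*

**Proof.** Run the method on $q$, obtaining a set $X$ of points and a matrix $H$. Every function which agrees with $q$ on $X$ produces the same run. The three quantities depend only on the eigenvalues of $HG$, so we may change variables and assume that $\nabla^2q=I$.

(i) The function $q$ belongs to both classes $\mathcal F_\varepsilon(I/(1\pm\varepsilon))$. Let $e_\pm$ be the corresponding errors. By the triangle inequality, $(1+\varepsilon)e_++(1-\varepsilon)e_-$ is at least the norm of $2\varepsilon I$. This gives the lower bound $\varepsilon$ in the spectral norm and $\varepsilon\sqrt N$ in the Frobenius norm.

Let $\delta$ be given by (3.1). If $\delta>1/2$, then $N/L<4C_0$, and these bounds together with $\mathrm{cond}\ge1$ prove the theorem. Assume therefore that $\delta\le1/2$. Put

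$$\omega=\varepsilon^2/(2\delta^2)=\varepsilon^2N/(2C_0L),$$

and define $\lambda>1$ by $\lambda+1/\lambda-2=\omega$. Then $\lambda-1\ge\max\{\omega,\sqrt\omega\}$. For any $\delta$-hidden vector $u$, Lemma 2.2 supplies admissible functions for both $G_\lambda$ and $G_{1/\lambda}$. Such a vector exists by Lemma 3.1. Write $\alpha=u^THu$.

(ii) The two spectral errors are at least $|\lambda\alpha-1|$ and $|\alpha/\lambda-1|$. The larger of them is at least

$$\frac{\lambda^2-1}{\lambda^2+1}\ge\frac{\lambda-1}{\lambda+1}\ge\frac13\min\{1,\sqrt\omega\}.\tag{3.7}$$

Together with (i), this proves (a).

(iii) If at least half of the eigenvalues of $H$ are less than $1/2$, then $f=q$ and $G=I$ give a Frobenius error of at least $\sqrt{N/8}$. Otherwise, choose $u$ by Lemma 3.1 in the span of the eigenvectors with eigenvalues at least $1/2$. The error for $G_\lambda$ is then at least $\lambda/2-1\ge(\omega-1)/2$, which is at least $\omega/4$ for $\omega\ge2$. For $\omega<2$, we have $\omega\le\sqrt{2\omega}\le\varepsilon\sqrt N$. Together with (i), this proves (b).

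(iv) Take a unit vector $w\perp u$. The Rayleigh quotients of $G^{1/2}HG^{1/2}$ at $u$ and $w$ give

$$\mathrm{cond}(HG_\lambda)\ge\lambda\alpha/w^THw,\qquad\mathrm{cond}(HG_{1/\lambda})\ge\lambda\,w^THw/\alpha.$$

One of these numbers is at least $\lambda>\omega$, which proves (c). □

Assertion (c) does not depend on the choice of the reference matrix in any essential way: (1.2) implies $\mathrm{cond}(H\nabla^2f(x))\ge\mathrm{cond}(HG)/3$ at every point $x$.

The constant $C_0$ is large. For practical dimensions, a random unit vector as in [12] gives better numbers. It violates the condition for one pair of points with probability at most $2e^{-N\delta^2/2}$, so $\delta^2=4\log k/N$ is admissible. For $N=10^4$, $\varepsilon=0.1$ and $k=10^6$, relations (2.2) and (3.7) then give $\lambda>2.5$ and $E(k)>0.72$.

## 4 Methods attaining the bounds

We start with the classical construction of conjugate directions by orthogonality to gradient differences, see e.g. [23]. Unlike in [22], the gradient is evaluated after the direction has been made conjugate.

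**Procedure 4.1** *(Conjugate directions)*

*Given:* a point $x_0$.

*(i):* For $i=1,\dots,N$, choose $s_i\ne0$ with $s_i^Ty_j=0$ for all $j<i$, and compute $y_i=\nabla f(x_0+s_i)-\nabla f(x_0)$.

*(ii):* Return $H=\sum_{i=1}^Ns_is_i^T/b_i$.

**Lemma 4.1.** *Let $f\in\mathcal F_\varepsilon(G)$, $\Psi=\frac43\varepsilon^2N$ and $\kappa=22e^{2\Psi}$. Procedure 4.1 uses $N+1$ evaluations and returns a positive definite matrix with*

$$\|G^{1/2}HG^{1/2}-I\|_F\le7\varepsilon\sqrt N+3\varepsilon^2N.\tag{4.1}$$

*Moreover, the matrix $B_0=2(1+\sqrt\Psi)^2H^{-1}$ satisfies $G\preceq B_0\preceq\kappa G$.*

**Proof.** Change variables so that $G=I$, and divide each pair $s_i,y_i$ by $|s_i|$, which leaves $H$ unchanged. By (1.2), $|y_i-s_i|\le\varepsilon$. Hence $|b_i-1|\le\varepsilon$ and

$$2b_i\ge|y_i|^2+1-\varepsilon^2\ge2|y_i|\sqrt{1-\varepsilon^2}.$$

Let $S=[s_1,\dots,s_N]$ and $Y=[y_1,\dots,y_N]$. The matrix $S^TY$ is triangular with diagonal entries $b_i$. The Hadamard inequality for $Y$ therefore gives

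$$\det(SS^T)\ge\prod\nolimits_ib_i^2/|y_i|^2\ge(1-\varepsilon^2)^N\ge e^{-\Psi}.$$

Since $\mathrm{Tr}(SS^T)=N$, the eigenvalues $\mu_i$ of $SS^T$ satisfy

$$\sum\nolimits_i(\sqrt{\mu_i}-1)^2\le\sum\nolimits_i(\mu_i-1-\log\mu_i)\le\Psi,$$

with all terms nonnegative. It follows that

$$e^{-1-\Psi}\le\mu_i\le(1+\sqrt\Psi)^2,\qquad\|SS^T-I\|_F\le\sqrt\Psi\,(2+\sqrt\Psi).$$

The assertion on $B_0$ follows from $\frac12SS^T\preceq H\preceq2SS^T$ and $(1+\sqrt\Psi)^2\le2e^\Psi$. Finally, $|1/b_i-1|\le2\varepsilon$ gives

$$\|H-SS^T\|_F^2\le4\varepsilon^2\sum\nolimits_{i,j}(s_i^Ts_j)^2=4\varepsilon^2\|SS^T\|_F^2.$$

Thus $\|H-I\|_F\le2\varepsilon\sqrt N+2\|SS^T-I\|_F$, which yields (4.1). □

Further evaluations are placed on nets in coordinate blocks. The same arrangement is used for the approximation of a ball in [13].

**Procedure 4.2** *(Refinement)*

*Given:* a matrix $B\succeq G$, a block size $d\le N$ and $\eta=4\varepsilon\lceil N/d\rceil^{1/2}$.

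*(i):* Divide the coordinates into $\lceil N/d\rceil$ blocks of size at most $d$. On the unit sphere of each block, choose a $1/2$-net with at most $5^d$ points.

*(ii):* For each net point $w$, compute $y(w)=B^{-1/2}\big(\nabla f(x_0+B^{-1/2}w)-\nabla f(x_0)\big)$.

*(iii):* Choose a symmetric matrix $T$ with $|Tw-y(w)|\le\varepsilon$ at all net points. Return $B_+=B^{1/2}(T+\eta I)B^{1/2}$.

**Lemma 4.2.** *For $f\in\mathcal F_\varepsilon(G)$, the matrix $T$ exists and $G\preceq B_+\preceq G+2\eta B$.*

**Proof.** Put $\hat G=B^{-1/2}GB^{-1/2}\preceq I$. By (1.2), $\|B^{-1/2}\nabla^2f(x)B^{-1/2}-\hat G\|\le\varepsilon$ for all $x$, so $T=\hat G$ is admissible. Every admissible $T$ satisfies $|(T-\hat G)w|\le2\varepsilon$ on the nets. Hence the restriction of $T-\hat G$ to each block has norm at most $4\varepsilon$. The Schwarz inequality gives $\|T-\hat G\|\le\eta$, and the assertion follows. □

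**Theorem 4.1.** *For $0<\varepsilon\le1/2$ and $k>N$, relations (1.3) and (1.4) hold with absolute constants.*

**Proof.** The lower bounds are given by Theorem 3.1.

(i) The matrix $B_0^{-1}$ has spectral error at most $1$ and Frobenius error at most $\sqrt N$. Together with (4.1), this proves (1.4). It also gives $E(k)\le\min\{1,10\varepsilon\sqrt N\}$, which proves (1.3) for $L<5$.

(ii) Let $L\ge5$ and $d=\min\{N,\lfloor L/5\rfloor\}$. Then $\lceil N/d\rceil\le1+10N/L$, so it suffices to prove $E(k)\le6\eta$. By (i), we may assume that $\eta\le1/4$. Then $\Psi\le d/192$ and $\kappa\le2^{5d}$.

Starting from $B_0$, apply Procedure 4.2 successively $j=5d+1$ times. By Lemma 4.2, the resulting matrix satisfies

$$G\preceq B_j\preceq\Big(\frac1{1-2\eta}+(2\eta)^j\kappa\Big)G\preceq(1+6\eta)G.$$

Thus $B_j^{-1}$ has error at most $6\eta$. The number of evaluations is at most

$$N+1+6d\lceil N/d\rceil5^d\le13N5^d\le\tfrac12Ne^{5d}\le k.\qquad\square$$

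Note that the restriction to deterministic methods is essential. Let $\varepsilon\le1/8$, and take for $T$ the symmetric part of the mean of $y(z)z^T$ over $M$ independent standard Gaussian vectors $z$. Gaussian integration by parts gives $\|\mathbb ET-\hat G\|\le\varepsilon$, and $|y(z)|\le(1+\varepsilon)|z|$ gives $\mathbb E\|T-\mathbb ET\|_F^2\le4N^2/M$. The conclusion of Lemma 4.2 then holds with $\eta=2\varepsilon$, except with probability at most $4N^2/(M\varepsilon^2)$. As above, $\lceil\log_2\kappa\rceil+1=O(N)$ refinements suffice. Hence $O(N^4/\varepsilon^2)$ randomized evaluations give error at most $12\varepsilon$ with probability at least $0.9$.

## 5 Stability of quadratic termination

For a strictly convex quadratic function, $N+1$ evaluations determine the minimizer. We now ask when $N+j$ evaluations suffice to halve $f-f^*$, where $f^*=\min f$.

The lower bound uses a resisting oracle and a chain of coordinates, as in [14], [15]. That construction needs a new exactly orthogonal direction at each step. We continue it with hidden directions once no orthogonal ones remain. Modification of a function around the evaluated points is also used, for a different problem, in [10].

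**Theorem 5.1.** *Let $0<\varepsilon\le1/2$ and let $j\ge1$ be an integer.*

*(a) If $j\ge66\exp(3\varepsilon^2N)$, some method with $N+j$ evaluations returns a point with*

$$f(x_{N+j})-f^*\le\tfrac12(f(x_0)-f^*)$$

*for every $G$ and every $f\in\mathcal F_\varepsilon(G)$.*

*(b) There is an absolute constant $C_1$ such that, if $\varepsilon^2N\ge C_1j^6$, then for every method with $N+j$ evaluations there are $G$ and $f\in\mathcal F_\varepsilon(G)\cap C^\infty$ with*

$$f(x_i)-f^*>\tfrac12(f(x_0)-f^*),\qquad0\le i\le N+j.$$

*Consequently, for a sequence $\varepsilon=\varepsilon_N$, a bounded $j$ suffices if and only if $\varepsilon_N\sqrt N$ is bounded.*

**Proof.** (i) By Lemma 4.1, $B_0/(2\kappa)\preceq\nabla^2f\preceq\frac32B_0$. Each step $x\mapsto x-\frac23B_0^{-1}\nabla f(x)$ therefore multiplies $f-f^*$ by at most $1-1/(3\kappa)$. After Procedure 4.1, $j$ such steps from $x_0$ need $j-1$ further evaluations. Since $j\ge3\kappa$, this proves (a).

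For (b), we may assume that $x_0=0$. Put $J=48j$ and $\delta=(C_0\log4/N)^{1/2}$. For $C_1$ large enough, the hypothesis implies

$$J\le N/2,\qquad3J^3\delta\le\varepsilon.\tag{5.1}$$

(ii) *The first $N$ evaluations.* We construct subspaces $\{0\}=V_0\subset\dots\subset V_{N-1}$ with $\dim V_i=i$ and $x_i\in V_i$. We also construct linearly independent vectors $a_0,\dots,a_{N-1}$, with $a_i\in V_{i-1}^\perp\setminus V_i^\perp$ for $i\ge1$. The evaluation at $x_i$ is answered according to

$$q_i(x)=-a_0^Tx+\tfrac12\sum\nolimits_{l=1}^i(a_l^Tx)^2.$$

Start with any $a_0\ne0$. Given $x_i$, choose an $i$-dimensional subspace $V_i$ containing $V_{i-1}$ and $x_i$. By triangularity, $a_1,\dots,a_{i-1}$ are independent as functionals on $V_{i-1}$. Hence $V_{i-1}^\perp$ meets the span of $a_0,\dots,a_{i-1}$ in at most a line. Since $\dim V_{i-1}^\perp\ge2$, we can choose $a_i\in V_{i-1}^\perp$ outside both this intersection and $V_i^\perp$. Later terms vanish with their gradients at earlier points, so all $N$ answers are those of $q_{N-1}$.

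Write $a_0=\sum_{l=1}^{N-1}w_la_l+a$ with $a\perp V_{N-1}$. Independence gives $a\ne0$. Put $w=(w_1,\dots,w_{N-1},0)^T$, fix $M>4J|w|$, and use from now on the coordinates

$$(a_1^Tx,\dots,a_{N-1}^Tx,\ a^Tx/M).$$

This is allowed because (1.2) is invariant under linear changes of variables. The last coordinate vector $u_1$ is orthogonal to $x_0,\dots,x_{N-1}$. The answers are therefore also those of

$$F_1(x)=-(Mu_1+w)^Tx+\tfrac12|x|^2.$$

(iii) *The remaining evaluations.* Let $X_l=\{x_i:\ i\le\min(N-1+l,\,N+j)\}$, and write $\xi_l=u_l^Tx$. For $l=1,\dots,J-1$, suppose that the answers on $X_{l-1}$ are those of $F_l$ and that $u_l$ is $\delta$-hidden from $X_{l-1}$. Both statements hold for $l=1$.

These answers determine $X_l$. By (5.1) and Lemma 3.1 with $k=2N$, there is a unit vector $u_{l+1}\perp u_1,\dots,u_l$ which is $\delta$-hidden from $X_l$. Put

$$Q_l=\tfrac12\xi_{l+1}^2-\xi_l\xi_{l+1}.$$

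For differences $s$ of points of $X_{l-1}$, we have $|\nabla^2Q_l\,s|\le\sqrt5\,\delta|s|$. Lemma 2.1 gives a function $h_l$ which agrees with $Q_l$ on $X_{l-1}$ and satisfies $\|\nabla^2h_l\|\le3\delta$. The function $F_{l+1}=F_l+Q_l-h_l$ preserves all earlier answers. We use it to answer at the new point of $X_l$, if there is one, which completes the induction step.

The function $f=F_J$ reproduces the whole run. It satisfies $f(0)=0$, $\nabla f(0)=-(Mu_1+w)$ and $\nabla^2f=G-\sum_l\nabla^2h_l$, where

$$|x|_G^2=\sum\nolimits_{l=1}^{J-1}(\xi_l-\xi_{l+1})^2+\xi_J^2+|x^\perp|^2$$

and $x^\perp$ is the component of $x$ orthogonal to $u_1,\dots,u_J$. Writing each $\xi_l$ as a telescoping sum, we get $|x|\le J|x|_G$ by the Schwarz inequality. Since $\|\nabla^2f-G\|\le3J\delta$, relation (5.1) gives $f\in\mathcal F_\varepsilon(G)$.

(iv) *The decrease of $f$.* For every $x$, we have $|w^Tx|\le\frac14M|x|_G$. Let $x$ be one of the points $x_0,\dots,x_{N+j}$, which form $X_{j+1}$. Then

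$$|\xi_{j+2}|\le\delta|x|\le\tfrac14|x|_G,\qquad|\xi_1-\xi_{j+2}|\le\sqrt{j+1}\,|x|_G.$$

Since $\sqrt{j+1}+\frac12\le2\sqrt j$ and $\nabla^2f\succeq G/2$, we obtain

$$f(x)\ge-2M\sqrt j\,|x|_G+\tfrac14|x|_G^2\ge-4M^2j.$$

On the other hand, the point $\bar x=\frac M2\sum_{l=1}^J(J+1-l)u_l$ satisfies $u_1^T\bar x=MJ/2$ and $|\bar x|_G=M\sqrt J/2$. Using $\nabla^2f\preceq\frac32G$, we get

$$f^*\le f(\bar x)\le M^2\Big(-\frac J2+\frac{\sqrt J}8+\frac{3J}{16}\Big)\le-\frac3{16}M^2J=-9M^2j.$$

Therefore $f(x)-f^*\ge\frac59(f(0)-f^*)>0$, which proves (b). □

## 6 Conclusions

Two properties of conjugate directions on quadratic functions are the recovery of the inverse Hessian from $O(N)$ gradients and termination after $N+O(1)$ gradients. For deterministic methods on the class (1.2), both survive approximately up to $\varepsilon$ of order $N^{-1/2}$, and no further. No choice of corrections, update or memory changes this threshold. Small values of (1.1) cannot certify an accurate matrix, since the bounds of Theorem 3.1 hold when these values are all zero.

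The spectral error is determined up to absolute constants for all $k>N$, and the Frobenius error for $N<k=O(N)$. For larger $k$, the Frobenius bounds can differ by the factor $\log(2k/N)$. In Theorem 5.1 only the threshold is sharp; we do not know the exact number of additional evaluations needed above it. All results concern the worst case without a bound on third derivatives, so they do not conflict with the numerical gains reported in [22].

## References

[1] D. Aingworth, C. Chekuri, P. Indyk, R. Motwani: *Fast estimation of diameter and shortest paths (without matrix multiplication)*, SIAM J. Comput. 28 (1999) 1167-1181.

[2] A. Ansari-Önnestam, A. Forsgren: *Finite Newton-step generation via subspace quasi-Newton methods for quadratic problems*, arXiv:2407.03072.

[3] I. Bárány, Z. Füredi: *Computing the volume is difficult*, Discrete Comput. Geom. 2 (1987) 319-326.

[4] I. Bárány, Z. Füredi: *Approximation of the sphere by polytopes having few vertices*, Proc. Amer. Math. Soc. 102 (1988) 651-659.

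[5] R.H. Byrd, J. Nocedal, R.B. Schnabel: *Representations of quasi-Newton matrices and their use in limited memory methods*, Math. Programming 63 (1994) 129-156.

[6] B. Carl, A. Pajor: *Gelfand numbers of operators with values in a Hilbert space*, Invent. Math. 94 (1988) 479-504.

[7] A.R. Conn, N.I.M. Gould, P.L. Toint: *Convergence of quasi-Newton matrices generated by the symmetric rank one update*, Math. Programming 50 (1991) 177-195.

[8] R.-P. Ge, M.J.D. Powell: *The convergence of variable metric matrices in unconstrained optimization*, Math. Programming 27 (1983) 123-143.

[9] E.D. Gluskin: *Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces*, Math. USSR Sbornik 64 (1989) 85-96.

[10] J. Guan, A.M.-C. So: *On the hardness of deterministic second-order optimization of functions with Lipschitz gradients*, arXiv:2607.24120.

[11] S. Har-Peled, M. Mendel: *Fast construction of nets in low-dimensional metrics and their applications*, SIAM J. Comput. 35 (2006) 1148-1184.

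[12] W.B. Johnson, J. Lindenstrauss: *Extensions of Lipschitz mappings into a Hilbert space*, Contemp. Math. 26 (1984) 189-206.

[13] M. Kochol: *Constructive approximation of a ball by polytopes*, Math. Slovaca 44 (1994) 99-105.

[14] A.S. Nemirovsky, D.B. Yudin: *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[15] Yu. Nesterov: *Introductory Lectures on Convex Optimization*, Kluwer, Boston, 2004.

[16] E.R. Obzherin, R.M. Mozhaev, A.V. Gasnikov, M. Takáč, A.D. Agafonov, D.I. Kamzolov: *Certified residual quasi-Newton methods for distributed variational inequalities*, arXiv:2609.22481.

[17] R.B. Schnabel: *Quasi-Newton methods using multiple secant equations*, Report CU-CS-247-83, University of Colorado, Boulder, 1983.

[18] D. Scieur, L. Liu, T. Pumir, N. Boumal: *Generalization of quasi-Newton methods: application to robust symmetric multisecant updates*, arXiv:2011.03358.

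[19] J. Spencer: *Six standard deviations suffice*, Trans. Amer. Math. Soc. 289 (1985) 679-706.

[20] A.B. Taylor, J.M. Hendrickx, F. Glineur: *Smooth strongly convex interpolation and exact worst-case performance of first-order methods*, Math. Programming 161 (2017) 307-345.

[21] J. Vlček, L. Lukšan: *A conjugate directions approach to improve the limited-memory BFGS method*, Appl. Math. Comput. 219 (2012) 800-809.

[22] J. Vlček, L. Lukšan: *A modified limited-memory BNS method for unconstrained minimization based on the conjugate directions idea*, Report V-1203, Prague, ICS AS CR, 2014.

[23] G. Zoutendijk: *Methods of Feasible Directions*, Elsevier, Amsterdam, 1960.
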